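# Relay: Tight Bounds on the Value of Revisiting Data in Streaming Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner on a data stream can afford a limited number of gradient computations per arriving point, and it may store old points in order to revisit them. For DriftSurf and its oracle benchmark Aware, the known guarantee on the empirical sub-optimality after $n$ points is $O(n^{-\alpha})$ with $\alpha\le1$. We determine how far this can be improved. Consider smooth, strongly convex losses with bounded condition number, in unrestricted dimension. With $q$ gradients per point and storage for $B\le cn$ points, the optimal sub-optimality on a long stationary stream is
$$\Theta\left(\frac1{n^2}\left(\frac{\log^2 n}{q}+\log\frac{n}{B+1}\right)\right).$$
The second term disappears when every point is stored. The lower bounds hold for all randomized first-order algorithms, and a new update process, Relay, attains them. At DriftSurf's budget of two gradients per point, the optimum is $\Theta(\log^2n/n^2)$, and a single pass achieves it. Revisiting data gains more than a constant factor only when $q\gg\log n$ and $B=n^{1-o(1)}$.

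## 1 Introduction

A model trained on a stream has to follow a target that moves with every new batch, even when the data distribution stays fixed. The target we study is the empirical risk minimizer (ERM) over all points since the last concept drift. Retraining at every time step is too expensive, so the learner has a fixed budget of gradient computations. Its error is its *sub-optimality*, the amount by which its empirical risk exceeds the minimum.

Tahmasbi et al. [1] use this measure to analyze DriftSurf. Their benchmark is Aware, which is told when drifts occur and then restarts the update process STRSAGA [2]. With two gradients per point, they bound Aware's sub-optimality by the order of the statistical error $\mathcal H(n)=hn^{-\alpha}$, where $1/2\le\alpha\le1$. An adaptive algorithm is *risk-competitive* if it stays within a constant factor of that bound. They motivate storing the stream by the prospect of a smaller sub-optimality than a single pass can reach [1, Section 1 and Appendix B].

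This leaves two questions. How small can the sub-optimality be on a given budget? How much of that accuracy is due to revisiting data? Both concern accuracy well below the statistical error. Such accuracy does not improve the order of the test error, but it measures how closely a streaming model reproduces full retraining. The natural unit is $1/n^2$, the sub-optimality caused by leaving out one point.

We answer both questions up to constant factors by proving two lower bounds. The first says that $q$ gradients per point force a sub-optimality of $\Omega(\log^2n/(qn^2))$, even with access to the whole stream in advance. The second says that storing only $B$ points forces $\Omega(\log(n/(B+1))/n^2)$, whatever the budget. Our update process, Relay, matches their sum. In particular, (i) the guarantee for Aware can be improved by a factor of at least order $n/\log^2n$ at no extra cost; (ii) the improved rate is optimal; and (iii) it needs no stored data, so that at this budget revisiting is worth only a constant factor in the worst case.

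We also consider abrupt drifts. Restarting Relay $k$ points too late adds $O(k/n^2)$ to its sub-optimality. A term of this order is unavoidable for drifts of size about $k^{-1/2}$.

## 2 Related Work

Earlier work falls into three groups. The first maintains an approximate ERM on a growing sample. DynaSAGA [3] and STRSAGA [2] aim for the statistical error, following Bottou and Bousquet [4]. The closest lower bound is due to Mavrothalassitis et al. [5], who require accuracy $\epsilon$ on every prefix of a worst-case sequence. They achieve this with $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ gradients, and they rule out $O(n\epsilon^{-a})$ for $a<1/4$ among methods satisfying a span condition. Our lower bounds hold on i.i.d. streams, need no span condition, and account for storage.

The second group studies expected risk. Streaming SVRG [6] and ROOT-SGD [7] match the leading statistical error of ERM in a single pass. Multiple passes of SGD help on some problems that are not well conditioned [8, 9]. Gafni et al. [10] bound the statistical cost of unknown change points. These results do not determine the optimal empirical sub-optimality.

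The third group supplies our techniques. Relay uses control variates as in SVRG [11] and in [5]. It nests them over several scales, as in [12, 13], on a dyadic schedule modeled on private continual counting [14, 15]. Li and Miklau [16] and Henzinger et al. [17] use the trace norm to bound the error of private query answering, which gives $\log^2n$ for counting. We show that this quantity also limits exact, non-private gradient queries. Conditioning a Gaussian matrix on adaptive queries is an established lower-bound method [18, 19]. Our leave-two-out calculation follows Feldman and Vondrák [20].

## 3 Model and Preliminaries

As in [1], a batch of $m$ points arrives at each time step. Point $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$. After rescaling, we assume that each loss is *admissible*: it is 1-strongly convex, its gradient is $\kappa$-Lipschitz, and $\|\nabla f_i(0)\|\le1$. This covers regularized logistic regression with bounded features. We fix $\kappa>1$ and leave $d$ unrestricted. The positive constants $c,C$, and those in asymptotic notation, depend only on $\kappa$.

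In the **stationary** case the losses are i.i.d., with expected risk $\mathcal R$ and minimizer $w^\circ$. Let $\mathcal R_n=\frac1n\sum_{i\le n}f_i$, with minimizer $w_n^*$, and let
$$\mathrm{SUBOPT}_n(w)=\mathcal R_n(w)-\mathcal R_n(w_n^*).$$
We use three standard facts. The quantities $\mathrm{SUBOPT}_n(w)$, $\|w-w_n^*\|^2$ and $\|\nabla\mathcal R_n(w)\|^2$ are within constant factors of each other. All minimizers lie in the unit ball, where gradients have norm at most $1+\kappa$. Finally, $\mathbb E\|w_n^*-w^\circ\|^2\le C/n$.

An algorithm accesses data through **queries**. It names a point $i$ and any vector $w$, and it receives $f_i(w)$ and $\nabla f_i(w)$. At each time step it makes at most $\rho=qm$ queries and outputs a model. It then keeps at most $B$ points in a **buffer**, and discarded points can never be queried again. Randomization, other computation and memory for past answers are unrestricted. A **single-pass** algorithm has $B=0$.

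**Definition 1.** Let $N=mT$. The optimal sub-optimality is
$$\mathcal E(q,B)=\inf_A\ \sup\ \max_{T/2<t\le T}\mathbb E[\mathrm{SUBOPT}_{mt}(A)].$$
The infimum is over algorithms with budget $qm$ and buffer size $B$. The supremum is over dimensions and stationary streams of admissible losses.

For the upper bounds, $q\ge2$ is an integer and, to avoid rounding, $8$ divides $m$. The analysis in [1] has $q=2$ and $B=\infty$.

## 4 Relay: An Update Process for Streaming Data

Over $s$ arrivals the ERM moves by about $\sqrt s/n$. Estimating the resulting change in the gradient from $k$ samples leaves a squared error of about $s/(kn^2)$. Relay makes such an estimate at every dyadic scale $s$, and each scale hands its result to the next finer one. It has a *revisiting mode* and a *single-pass mode*, which draw their samples from different places.

Relay handles the points of a batch in order. Every eighth point is a *work point*. *Epoch* $J$ consists of the points $2^J<i\le2^{J+1}$. Every run of SGD uses the step sizes $\eta_j=2/(j+26\kappa^2)$, for $j\ge0$.

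**The pilot.** One run of SGD starts at $0$ and takes a step on the loss of each work point. For $i$ in epoch $J$, let $a_i$ be its iterate after point $2^J$, and let $a_1=0$. Each point is queried on arrival to obtain $v_i=\nabla f_i(a_i)$.

**Anchors.** An *anchor* $(p,z,g)$ consists of a model $z$ and an estimate $g$ of the gradient at $z$ over the first $p$ points. To advance it to $\tau>p$, let $\theta=p/\tau$ and let $\bar v$ be the mean of $v_{p+1},\dots,v_\tau$. A *sample* at $w$ is
$$\hat g(w)=\theta\big[g+\nabla f(w)-\nabla f(z)\big]+(1-\theta)\big[\bar v+\nabla f'(w)-\nabla f'(a_j)\big],\tag{1}$$
where $j$ is uniform in $(p,\tau]$. In revisiting mode, $f'=f_j$ and $f$ is uniform among $f_1,\dots,f_p$. In single-pass mode, $f$ and $f'$ are both the loss of the point currently arriving. A sample costs at most four queries.

The procedure $\mathrm{Refine}((p,z,g),\tau,k)$ takes $k$ SGD steps from $z$ using (1), reaching $z'$. It averages $k$ further samples at $z'$ to get $g'$, and returns $(\tau,z',g')$. The *empty anchor* for $\tau$ is $(0,a_\tau,0)$. For it, the first bracket of (1) is omitted.

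**The schedule.** Each work point in epoch $J$ offers $q_J$ *slots*, each good for one sample. We set $q_J=q-1$ in revisiting mode and $q_J=\min(q-1,J)$ in single-pass mode. Throughout the epoch, slots are dealt cyclically to levels $0,\dots,J-1$. In single-pass mode, no level gets two slots at the same point.

A pair $(\ell,\tau)$ is a *job* if $\ell\ge3$, $2^\ell$ divides $\tau$, $\tau\ge2^{\ell+1}$, and
$$k(\ell,\tau):=\left\lfloor\frac{q_J2^\ell}{16J}\right\rfloor\ge k_0,\qquad J=\lfloor\log_2\tau\rfloor .$$
Here $k_0$ is the constant from Lemma 10. The job runs Refine with target $\tau$ and $k=k(\ell,\tau)$, using the level-$\ell$ slots of the points in $(\tau,\tau+2^\ell]$. There are at least $2k$ such slots.

Write $\pi_\ell(x)=(\lfloor x/2^\ell\rfloor-1)2^\ell$. The job starts from the anchor returned by its *parent* $(\ell+1,\pi_{\ell+1}(\tau))$, which has finished by point $\tau$. If that pair is not a job, it starts from the empty anchor.

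> **Algorithm 1.** Relay: processing a batch that ends at point $n$
>
> 1. For each point $i$ in the batch:
>    - Query $v_i=\nabla f_i(a_i)$.
>    - If $i$ is a work point, update the pilot and serve its slots.
>    - Start every job of the form $(\ell,i)$.
> 2. Take the anchor returned by the job $(\ell,\pi_\ell(n))$ with least $\ell$. If there is none, output $0$.
> 3. In revisiting mode, if $k=\lfloor(q-1)/3\rfloor\ge k_0$, advance this anchor to $n$ by Refine with parameter $k$.
> 4. Output the anchor's model.

Eight points cost at most $8+1+4(q-1)+8(q-1)/3\le8q$ queries, so the budget holds at every time step. Single-pass mode keeps only $O(\log n)$ vectors: one pilot value per epoch and a constant number per level, including running sums of the $v_i$.

## 5 Analysis

We first show that Relay is optimal on stationary streams, and then turn to drifts. Full proofs are in Appendix A.

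### 5.1 Stationary Environment

The first lower bound concerns the budget alone.

**Lemma 1.** *Let $q\ge1$ and $T\ge Cq$. Consider any algorithm that makes at most $qN$ queries in total, even with all $N$ points available from the start. On some stationary stream,*
$$\frac1T\sum_{T/2<t\le T}\mathbb E[\mathrm{SUBOPT}_{mt}]\ge c\,\frac{\log^2(T/q)}{qN^2}.$$

In the proof (Appendix A.1), the Hessian of each loss is a noisy copy of an unknown matrix $H$. Accurate outputs yield an approximate solution of $HX=Y$, where the columns of $Y$ are moving sums of the data. We show that $Q$ adaptive queries leave a squared residual of $\Omega(\|Y\|_*^2/Q)$, where $\|\cdot\|_*$ is the sum of the singular values. This norm supplies the logarithm.

The second lower bound concerns the buffer alone.

**Lemma 2.** *Let $B+m\le cN$. For any finite budget and any algorithm with buffer size $B$, there is a stationary stream on which*
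$$\mathbb E[\mathrm{SUBOPT}_N]\ge\frac{c}{N^2}\log\frac{N}{B+m}.$$

A point discarded after $j$ arrivals was last queried when $w^\circ$ was known only to squared accuracy $1/j$. Its gradient at the final model stays uncertain by that amount. The proof adds up these uncertainties, allowing the algorithm to choose adaptively which points to keep.

The next two lemmas give matching upper bounds.

**Lemma 3.** *On every stationary stream, at the end of every batch with $n\ge C$, Relay satisfies*
$$\mathbb E[\mathrm{SUBOPT}_n]\le\frac{C}{n^2}\cdot\begin{cases}\dfrac{\log^2n}{q}&\text{in revisiting mode},\\[2mm] \dfrac{\log^2n}{q}+\log n&\text{in single-pass mode}.\end{cases}$$

In the proof (Appendix A.2), the fresh estimate $g'$ ensures that a job adds to the squared error it inherits without multiplying it. In revisiting mode each of the $\log n$ levels adds $O(\log n/(qn^2))$, apart from the top level, which is treated separately.

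**Lemma 4.** *Let $\sqrt N\le B\le cN$. Given $N$ and $B$, a combination of the two modes that stores only the latest $B$ points achieves*
$$\mathbb E[\mathrm{SUBOPT}_n]\le\frac C{N^2}\left(\frac{\log^2N}q+\log\frac NB\right)$$
*at the end of every batch with $N/2<n\le N$.*

**Theorem 1.** *Let $T\ge\max(C,\rho^2)$. Then*
$$\mathcal E(q,B)=\begin{cases}\Theta\left(\dfrac1{N^2}\left(\dfrac{\log^2N}{q}+\log\dfrac N{B+1}\right)\right)&\text{if }0\le B\le cN,\\[3mm] \Theta\left(\dfrac{\log^2N}{qN^2}\right)&\text{if }B\ge N.\end{cases}$$

Indeed, $T\ge\rho^2$ gives $T/q\ge N^{1/3}\ge m$. So the logarithms in Lemmas 1 and 2 have the orders of $\log N$ and $\log(N/(B+1))$. Lemma 3 gives the upper bound for $B<\sqrt N$ and for $B\ge N$, and Lemma 4 gives the rest.

**Corollary 1.** *In the range of Theorem 1:*

1. *If $q=O(\log N)$, a single pass is within a constant factor of every algorithm.*
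2. *If $B\le N^{1-\epsilon}$, a single pass is within a factor $O(1/\epsilon)$ of every algorithm with buffer size $B$, at every budget.*
3. *Sub-optimality $O(1/N^2)$ is attainable if and only if $q=\Omega(\log^2N)$ and $B=\Omega(N)$.*

### 5.2 In Presence of Abrupt Drifts

Let the latest drift occur at step $t_d$. Following [1], we now measure sub-optimality over the segment $\mathcal S_{t_d,t}$ of batches $t_d,\dots,t-1$, which has $n=m(t-t_d)$ points.

Lemmas 1 and 2 apply to this segment even for an algorithm that is told $t_d$. To see this, let every earlier loss be $\|w\|^2/2$, which reveals nothing. Theorem 1 therefore gives the rate of the best possible Aware. An adaptive algorithm pays an additional term for recovering late.

**Lemma 5.** *Suppose Relay is run afresh from a step $t_e\in[t_d,t_d+l]$, where the decision to restart depends only on earlier batches. If $n\ge\max(C,2ml)$, its expected sub-optimality over $\mathcal S_{t_d,t}$ is at most $C(\varepsilon_n+ml/n^2)$, where $\varepsilon_n$ is the bound in Lemma 3.*

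This lemma concerns the update process. It takes as given a detector that restarts within $l$ steps and raises no later false alarm. The extra term is necessary for small drifts.

**Lemma 6.** *Let $1\le l\le(t-t_d)/2$. There are two distributions on one-dimensional losses, with minimizers $1/(16\sqrt{ml})$ apart, with the following property. Consider the two streams that drift from the first to the second at steps $t_d$ and $t_d+l$. On one of them, any algorithm that is not told the drift time has expected sub-optimality at least $ml/(1024n^2)$ over the post-drift segment.*

Taking $l$ proportional to $t-t_d$ gives $\Omega(1/n)$. Uniformly over drifts, an adaptive algorithm therefore cannot pass the exponent $\alpha=1$, whereas an algorithm that knows the drift times reaches $\log^2n/n^2$.

## 6 Conclusion

We determined the optimal sub-optimality of a streaming first-order learner in terms of its budget and its buffer. At the budget of DriftSurf it is $\Theta(\log^2n/n^2)$, with or without stored data. The lower bounds use high-dimensional quadratics, and we have not optimized the dependence on $\kappa$. Revisiting may therefore still be valuable for ill-conditioned or specially structured losses. For $cN<B<N$, our bounds leave an additive gap of $O(1/N^2)$, which matters only when $q\gg\log^2N$.

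## References

[1] A. Tahmasbi, E. Jothimurugesan, S. Tirthapura, and P. B. Gibbons. DriftSurf: A risk-competitive learning algorithm under concept drift. arXiv:2003.06508, 2020.

[2] E. Jothimurugesan, A. Tahmasbi, P. B. Gibbons, and S. Tirthapura. Variance-reduced stochastic gradient descent on streaming data. In *NeurIPS*, 2018.

[3] H. Daneshmand, A. Lucchi, and T. Hofmann. Starting small: Learning with adaptive sample sizes. In *ICML*, 2016.

[4] L. Bottou and O. Bousquet. The tradeoffs of large scale learning. In *NIPS*, 2007.

[5] I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, and V. Cevher. Efficient continual finite-sum minimization. In *ICLR*, 2024.

[6] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. In *COLT*, 2015.

[7] C. J. Li, W. Mou, M. J. Wainwright, and M. I. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. In *COLT*, 2022.

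[8] L. Pillaud-Vivien, A. Rudi, and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. In *NeurIPS*, 2018.

[9] S. Kale, A. Sekhari, and K. Sridharan. SGD: The role of implicit regularization, batch-size and multiple-epochs. arXiv:2107.05074, 2021.

[10] T. Gafni, G. Iyengar, and A. Zeevi. The cost of learning under multiple change points. arXiv:2602.11406, 2026.

[11] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

[12] D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. In *NeurIPS*, 2018.

[13] H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In *ICML*, 2021.

[14] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

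[15] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

[16] C. Li and G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. In *ICDT*, 2013.

[17] M. Henzinger, J. Upadhyay, and S. Upadhyay. Almost tight error bounds on differentially private continual counting. In *SODA*, 2023.

[18] M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386, 2018.

[19] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

[20] V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. In *NeurIPS*, 2018.

[21] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## A Proofs from the Analysis

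### A.1 Lower Bounds in a Stationary Environment

A *GOE matrix* is a symmetric $d\times d$ matrix with independent centered Gaussian entries, of variance $1/d$ above the diagonal and $2/d$ on it. Its law is the same in every orthonormal basis. Its operator norm exceeds $2+u$ with probability at most $2e^{-du^2/4}$ [21].

Let $G,Z_1,\dots,Z_N$ be independent GOE matrices. Put $\lambda=(\kappa+1)/2$ and $\gamma=(\kappa-1)/12$, and define
$$H=\lambda I+\gamma G,\qquad H_i=H+\gamma Z_i,\qquad f_i(w)=\tfrac12w^\top H_iw-\mathbf b_i^\top w.$$
The vectors $\mathbf b_i$ are independent of the matrices and are specified below. We reveal each one on arrival, so a query amounts to a product $H_iv$.

Let $\Gamma$ be the event that $\|G\|\le3$, all $\|\mathbf b_i\|\le1$, and $\|\sum_{i\in U}Z_i\|\le3\sqrt{|U|}$ for every interval $U\subseteq[1,N]$. On $\Gamma$ all losses are admissible. We let $d\to\infty$ with the other parameters fixed. In both constructions, $\Pr[\Gamma]\to1$.

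We make three reductions.

- Project the outputs onto the unit ball. This increases the sub-optimality by at most a factor $\kappa$.
- Fix the random seed. All bounds below are uniform in the seed and can be averaged over it.
- Extend the algorithm arbitrarily to inadmissible losses, keeping its budget, its buffer limit and its bounded outputs.

It then suffices to bound $\mathbb E\|r_t\|^2$ from below on the Gaussian stream, where $w_t$ is the output at step $t$ and $r_t=\nabla\mathcal R_{mt}(w_t)$. To see this, replace each inadmissible loss by $\|w\|^2/2$. Given the hidden parameter ($G$ in Lemma 1, $\beta$ in Lemma 2), the result is an i.i.d. admissible stream. The two runs agree on $\Gamma$, and all moments of $\|r_t\|$ are bounded uniformly in $d$. Their expectations therefore differ by $o(1)$. Finally, some value of the hidden parameter is at least as hard as the average.

**Lemma 7.** *Suppose a deterministic procedure adaptively requests at most $Q$ products $H_iv$, and let $d\ge2(Q+1)$. Let $\mathcal T$ be its transcript. Let $P_i$ be the orthogonal projection onto the span of the vectors sent to $H_i$, and let $M=\sum_iP_i$. For any vectors $x,y$ determined by $\mathcal T$,*
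$$\mathbb E\big[\|Gx-y\|^2\mid\mathcal T\big]\ge\tfrac12\,x^\top(I+M)^{-1}x.\tag{2}$$
*If instead $G$ is fixed to be $0$, then*
$$\mathbb E\Big[\big\|\textstyle\sum_iZ_ix-y\big\|^2\,\Big|\,\mathcal T\Big]\ge\tfrac12\sum_i\|(I-P_i)x\|^2.\tag{3}$$

*Proof.* Each query is a function of earlier answers. By induction, conditioning on $\mathcal T$ is the same as conditioning the Gaussian matrices on the observed linear equations, with the queries treated as fixed.

Let $V$ be the span of $x$ and the queried vectors, and let $P_V$ project onto it. Choose an orthonormal basis adapted to $V\oplus V^\perp$. For a basis vector $u\in V^\perp$, put $g=P_VGu$ and $z_i=P_VZ_iu$. Before conditioning, these are independent Gaussians with covariance $P_V/d$, and they are independent of the remaining entries. They enter the answers only through the $u$-coordinates, which reveal exactly the vectors $P_i(g+z_i)$.

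Observing $P_i(g+z_i)$ adds $dP_i$ to the precision matrix of $g$. So $u^\top Gx=g^\top x$ has conditional variance $x^\top(I+M)^{-1}x/d$.

If $G=0$, the $z_i$ remain independent after conditioning, with covariances $(P_V-P_i)/d$. So $u^\top\sum_iZ_ix$ has conditional variance $\sum_i\|(I-P_i)x\|^2/d$.

In both cases, sum over the at least $d/2$ choices of $u$. ∎

**Lemma 8.** *Let $Y$ be a fixed $d\times h$ matrix with $h\le Q$. If the procedure in Lemma 7 outputs a $d\times h$ matrix $X$, then for large $d$,*
$$\mathbb E\|HX-Y\|_F^2\ge c\,\|Y\|_*^2/Q.$$

*Proof.* Choose $O$ with $h$ orthonormal columns such that $\|X\|_*=\operatorname{tr}O^\top X$. Since $\operatorname{tr}M\le Q$, the Cauchy–Schwarz inequality gives
$$\|X\|_*^2\le\operatorname{tr}\big(O^\top(I+M)O\big)\operatorname{tr}\big(X^\top(I+M)^{-1}X\big)\le2Q\operatorname{tr}\big(X^\top(I+M)^{-1}X\big).$$
Let $\Delta=\mathbb E\|HX-Y\|_F^2$. Applying (2) to each column of $HX-Y=\gamma GX-(Y-\lambda X)$ yields $\mathbb E\|X\|_*^2\le4Q\Delta/\gamma^2$.

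With probability at least $1/2$ we have $\|H\|\le\kappa$, and then
$$\|Y\|_*\le\kappa\|X\|_*+\sqrt h\,\|HX-Y\|_F .$$
Squaring and taking expectations gives $\frac12\|Y\|_*^2\le(8\kappa^2/\gamma^2+2)Q\Delta$. ∎

**Proof of Lemma 1.** Draw each $\mathbf b_i$ uniformly from the standard basis. With probability $1-o(1)$ they are distinct, and we condition on such an outcome.

Let $s=\lfloor T/(8q)\rfloor$ and $K=\lfloor T/(4s)\rfloor$. Let $W$ consist of the $Ks$ steps following step $\lfloor T/2\rfloor+s$. Then $Ks\ge T/8$, and both $t$ and $t-s$ lie in $(T/2,T]$ for $t\in W$. Let $U_t=(m(t-s),mt]$. Define the columns of $X$ and $Y$ by
$$x_t=mt\,w_t-m(t-s)\,w_{t-s},\qquad y_t=\sum_{i\in U_t}\mathbf b_i\qquad(t\in W).$$

*Accurate outputs solve $HX\approx Y$.* Work on $\Gamma$. Fix $t\in W$ and write $u=w^*_{mt}$ and $u'=w^*_{m(t-s)}$. These satisfy the normal equations $\sum_{i\le n}H_iw_n^*=\sum_{i\le n}\mathbf b_i$. Since the $\mathbf b_i$ are orthonormal, $\|u'\|\le\sqrt{2/N}$. Subtracting the two equations gives
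$$\sum_{i\le mt}H_i(u-u')=y_t-\sum_{i\in U_t}H_iu' .$$
Hence $\|u-u'\|\le C(\sqrt{ms}+ms/\sqrt N)/N\le C\sqrt{ms}/N$. Substituting $H_i=H+\gamma Z_i$ in the same identity gives
$$H\big(mt\,u-m(t-s)u'\big)-y_t=-\gamma\sum_{i\le mt}Z_i(u-u')-\gamma\sum_{i\in U_t}Z_iu' .$$
On $\Gamma$ the right side has norm at most $C\sqrt{ms/N}=C\sqrt{s/T}$.

By strong convexity, $\|w_t-u\|\le\|r_t\|$ and $\|w_{t-s}-u'\|\le\|r_{t-s}\|$. The complement of $\Gamma$ contributes $o(1)$, because $X$ is bounded and $\|H\|$ has bounded moments. Summing over $W$, we obtain
$$\mathbb E\|HX-Y\|_F^2\le CN^2\sum_{T/2<t\le T}\mathbb E\|r_t\|^2+Cs+o(1).\tag{4}$$

*The trace norm of $Y$.* The sums of the $\mathbf b_i$ over single batches, divided by $\sqrt m$, are orthonormal. Take the coordinates of $Y$ along those of the batches in $W$. The resulting square matrix has $K$ diagonal blocks, each equal to $\sqrt m$ times the $s\times s$ triangular all-ones matrix. The singular values of that triangular matrix are (see [17])
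$$\Big(2\sin\frac{(2j-1)\pi}{4s+2}\Big)^{-1}\ge\frac s{\pi j},\qquad j=1,\dots,s.$$
Neither projecting nor deleting off-diagonal blocks increases the trace norm. So $\|Y\|_*\ge\sqrt m\,T\ln s/(8\pi)$.

By Lemma 8 with $Q=qN$, the left side of (4) is at least $c(T/q)\ln^2s$. Since $s\le T/q$, the term $Cs$ is at most half of this once $T/q$ exceeds a large constant. Rearranging proves the lemma. ∎

**Proof of Lemma 2.** Set $G=0$ and $\mathbf b_i=\beta+\zeta_i$, where $\beta,\zeta_1,\dots,\zeta_N$ are independent $\mathcal N(0,I/(4d))$ vectors. Then $\|\mathbf b_i\|^2\to1/2$ in probability. Write $w=w_T$, $r=r_T$ and $Q=\rho T$.

Let $\sigma_i$ be the step at whose end point $i$ is discarded, or $T$ if it is kept throughout. Let $\mathcal F_t$ be generated by all the $Z_i$ and by $\mathbf b_1,\dots,\mathbf b_{mt}$. The event $\{\sigma_i=t\}$ belongs to $\mathcal F_t$, and on this event $\mathcal F_t$ determines $P_i$. Given $\mathcal F_t$, the vector $\beta$ is Gaussian with covariance $I/(4d(mt+1))$. Since $I-P_i$ has rank at least $d/2$,
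$$\mathbb E\|(I-P_i)\beta\|^2\ge\frac18\,\mathbb E\frac1{m\sigma_i+1}.$$

At least $mt-B$ points have been discarded by the end of step $t$. So the $j$-th smallest $\sigma_i$ is at most $\lceil(j+B)/m\rceil$, and
$$\sum_i\mathbb E\|(I-P_i)\beta\|^2\ge\frac18\sum_{j=1}^N\frac1{j+B+m}\ge\frac18\ln\frac N{B+m+1}.\tag{5}$$

Let bars denote means over the $N$ points. Then $r=\lambda w+\gamma\bar Zw-\beta-\bar\zeta$. Applying (3), conditionally on $\beta$ and the $\zeta_i$, gives
$$\sum_i\mathbb E\|(I-P_i)w\|^2\le CN^2\,\mathbb E\|r\|^2 .$$
Since $\|w\|\le1$, the same identity gives $\mathbb E\|\beta-\lambda w\|^2\le C/N+3\,\mathbb E\|r\|^2$. The left side of (5) is therefore at most
$$2\lambda^2\sum_i\mathbb E\|(I-P_i)w\|^2+2N\,\mathbb E\|\beta-\lambda w\|^2\le CN^2\,\mathbb E\|r\|^2+C.$$
The additive constant is absorbed when $B+m\le cN$. ∎

### A.2 Upper Bounds in a Stationary Environment

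We begin with the standard bound for SGD.

**Lemma 9.** *Let $F$ be 1-strongly convex with minimizer $u$. Suppose the gradient samples are conditionally unbiased, with $\mathbb E\|\hat g(w)\|^2\le13\kappa^2\|w-u\|^2+\sigma^2$. Then $k$ SGD steps from $z$ give expected squared distance to $u$ at most $C(\|z-u\|^2+\sigma^2)/(k+1)$.*

*Proof.* Let $\delta_j$ be this quantity after $j$ steps. Since $13\kappa^2\eta_j\le1$, expanding the square gives $\delta_{j+1}\le(1-\eta_j)\delta_j+\eta_j^2\sigma^2$. Let $y=j+26\kappa^2$ and $A=\max(26\kappa^2\delta_0,4\sigma^2)$. If $\delta_j\le A/y$, then $\delta_{j+1}\le A(y-1)/y^2\le A/(y+1)$. ∎

Applied to the pilot, the lemma gives
$$\mathbb E\|a_i-w^\circ\|^2\le C/i,\qquad \Lambda_n:=1+\sum_{i\le n}\mathbb E\|a_i-w^\circ\|^2\le C\log n.\tag{6}$$

To treat both modes together, let $\xi_i=\nabla f_i-\nabla\mathcal R$, which is $2\kappa$-Lipschitz. Define
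$$\phi_i=f_i\ \ \text{(revisiting)},\qquad\phi_i(w)=\mathcal R(w)+\xi_i(a_i)^\top w\ \ \text{(single-pass)},$$
and let $F_n=\frac1n\sum_{i\le n}\phi_i$. In both modes $\phi_i$ is 1-strongly convex with $\kappa$-Lipschitz gradient, and $\nabla\phi_i(a_i)=v_i$. The vectors $\nabla\phi_i(w^\circ)$ are martingale differences with bounded second moments. So for every interval $U$,
$$\mathbb E\Big\|\sum_{i\in U}\nabla\phi_i(w^\circ)\Big\|^2\le C|U|.\tag{7}$$

For an anchor $(p,z,g)$, define its error $e=g-\nabla F_p(z)$ and its *potential* $\Phi=\mathbb E\|g\|^2+\mathbb E\|e\|^2$. For the empty anchor, set $e=0$.

**Lemma 10.** *There is a constant $k_0$ such that the following holds. Let $\Phi'$ be the potential of the anchor returned by $\mathrm{Refine}((p,z,g),\tau,k)$, where $k\ge k_0$.*

*(a) If $\tau/2\le p<\tau$, then $\Phi'\le\Phi+C(\tau-p)/(k\tau^2)$. Also, $\mathbb E\|\nabla F_\tau(z)\|^2\le C(\Phi+(\tau-p)/\tau^2)$.*

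*(b) For the empty anchor, $\Phi'\le C\Lambda_\tau/(k\tau)$.*

*Proof.* Condition on the history when the call starts. This fixes the input anchor and $F_\tau$. Each sample uses fresh random indices. In single-pass mode it also uses a point that arrives after $\tau$ and has not been used earlier in this call. In both modes, therefore,
$$\mathbb E\,\hat g(w)=\nabla F_\tau(w)+\theta e .$$
Let $u$ be the zero of the right side. Put
$$\nu=\frac{(1-\theta)^2}{\tau-p}\sum_{p<j\le\tau}\|z-a_j\|^2,\qquad D=\|z-u\|^2+\nu .$$
By smoothness, the variance of (1) is at most $6\kappa^2\|w-z\|^2+4\kappa^2\nu$. Hence
$$\mathbb E\|\hat g(w)\|^2\le13\kappa^2\|w-u\|^2+12\kappa^2D,$$
and Lemma 9 gives $\mathbb E\|z'-u\|^2\le CD/k$.

Write $g'=\nabla F_\tau(z')+\theta e+\chi$. The noise $\chi$ is centered given the history and $z'$, and $\mathbb E\|\chi\|^2\le CD/k$. The new error is $\theta e+\chi$, and $\|g'\|\le\kappa\|z'-u\|+\|\chi\|$. Removing the conditioning gives
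$$\Phi'\le\theta^2\,\mathbb E\|e\|^2+C\,\mathbb E[D]/k.\tag{8}$$

For (a), let $s=\tau-p$ and let $\bar\phi$ be the mean of $\phi_{p+1},\dots,\phi_\tau$. Strong convexity gives $\|z-w^\circ\|\le\|g-e-\nabla F_p(w^\circ)\|$. Using (6), and using (7) for $[1,p]$ and $(p,\tau]$, we get
$$\mathbb E\|z-w^\circ\|^2\le C(\Phi+1/\tau),\qquad\mathbb E\|\nabla\bar\phi(z)\|^2\le C(\Phi+1/s),\qquad\mathbb E\nu\le C(1-\theta)^2(\Phi+1/\tau).$$
The second claim in (a) follows from $\nabla F_\tau(z)=\theta(g-e)+(1-\theta)\nabla\bar\phi(z)$. This identity also gives $\|z-u\|\le\|\theta g+(1-\theta)\nabla\bar\phi(z)\|$, so
$$\mathbb E[D]\le C\big(\mathbb E\|g\|^2+(1-\theta)^2\,\mathbb E\|e\|^2+s/\tau^2\big).$$
Take $k_0$ at least the product of this constant and the one in (8). The first claim follows because $\theta^2+(1-\theta)^2\le1$.

For (b), we have $\theta=0$ and $z=a_\tau$, and $u$ minimizes $F_\tau$. So (6) and (7) give $\mathbb E[D]\le C\Lambda_\tau/\tau$. Substitute this in (8). ∎

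In single-pass mode we must also compare $F_n$ with $\mathcal R_n$.

**Lemma 11.** *Let $w=w_n^*$ with $n\ge9$. Let $w'$ be either $w^\circ$ or $w_p^*$ for a fixed $p\in[n/3,n]$. For any fixed nonempty $U\subseteq[1,n]$,*
$$\mathbb E\Big\|\frac1{|U|}\sum_{i\in U}\big(\xi_i(w)-\xi_i(w')\big)\Big\|^2\le C\left(\frac{\mathbb E\|w-w'\|^2}{|U|}+\frac1{n^2}\right).$$

*Proof.* Deleting one or two losses moves each empirical minimizer by at most $C/n$, by strong convexity and the bound on gradients in the unit ball. Let $V_i$ be $\xi_i(w)-\xi_i(w')$ with the minimizers recomputed without point $i$. Define $V_{ij}$ in the same way, with both $i$ and $j$ deleted from the minimizers.

Replacing the summands by the $V_i$ changes the average by at most $C/n$. Moreover, $\mathbb E\|V_i\|^2\le C(\mathbb E\|w-w'\|^2+n^{-2})$.

For $i\ne j$, both $V_i$ and $V_{ij}$ have mean zero over point $i$, while $V_{ji}$ does not depend on point $i$. The same holds with $i$ and $j$ exchanged. Therefore
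$$\mathbb E\langle V_i,V_j\rangle=\mathbb E\langle V_i-V_{ij},\,V_j-V_{ji}\rangle\le C/n^2 .$$
Expanding the square completes the proof. ∎

Since $\nabla\mathcal R_n(w_n^*)=0$, in single-pass mode we have
$$\nabla F_n(w_n^*)=\frac1n\sum_{i\le n}\big(\xi_i(a_i)-\xi_i(w^\circ)\big)-\frac1n\sum_{i\le n}\big(\xi_i(w_n^*)-\xi_i(w^\circ)\big).$$
The first average consists of martingale differences and has second moment at most $C\Lambda_n/n^2$. The second has second moment at most $C/n^2$, by Lemma 11. Strong convexity of $F_n$ now gives, for any random $w$,
$$\mathbb E\|w-w_n^*\|^2\le2\,\mathbb E\|\nabla F_n(w)\|^2+C\Lambda_n/n^2.\tag{9}$$

**Proof of Lemma 3.** Let $\bar q=q_{\lfloor\log_2n\rfloor}$. The ratio $q_J/J$ is nonincreasing in $J$, and $x-2^{\ell+1}<\pi_\ell(x)\le x-2^\ell$. So for $n\ge C$, step 2 of Algorithm 1 finds a job whose level $\ell_0$ satisfies $2^{\ell_0}\le C(1+\log n/\bar q)$.

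Follow parents upward from this job. This gives a chain of jobs $(\ell,\tau_\ell)$ that does not depend on the data. Along the chain, $n-\tau_\ell<2^{\ell+2}\le2\tau_\ell$. Hence
$$\tau_\ell>n/3,\qquad k(\ell,\tau_\ell)\ge c\,\bar q\,2^\ell/\log n .$$

The value of $k$ does not decrease going upward. The chain can therefore end only because $\pi_{\ell+1}(\tau_\ell)<2^{\ell+2}$, which implies $2^\ell>\tau_\ell/8$. By Lemma 10(b), the top job has potential at most $C\Lambda_n\log n/(\bar qn^2)$.

Every other job has $\tau_\ell-\tau_{\ell+1}<2^{\ell+2}\le\tau_{\ell+1}$. By Lemma 10(a), it adds at most $C\log n/(\bar qn^2)$. The anchor selected in step 2 thus has
$$\Phi\le C\log^2n/(\bar qn^2).$$

This anchor lags behind $n$ by $s\le C(1+\log n/\bar q)$ points. If step 3 runs, it adds at most $Cs/(qn^2)$ to the potential, and the output $w$ has $\mathbb E\|\nabla F_n(w)\|^2$ at most twice the new potential. If step 3 does not run, then $\bar q\le C\log n$. In that case $s\le C\log n/\bar q$, and we use the second claim of Lemma 10(a). Either way,
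$$\mathbb E\|\nabla F_n(w)\|^2\le C\log^2n/(\bar qn^2).$$

In revisiting mode, $F_n=\mathcal R_n$ and $\bar q=q-1$, which proves the claim. In single-pass mode, $\log^2n/\bar q\le C(\log^2n/q+\log n)$, and we apply (9). ∎

**Proof of Lemma 4.** Choose $b=2^{\ell^*}$ in $(B/16,B/8]$. Deal slots as in revisiting mode. Levels $\ell\ge\ell^*$ run in single-pass mode, with the single-pass value of $k$, and use at most one slot per work point. Lower levels and step 3 run in revisiting mode, modified as described below.

For $n>N/2$ and small enough $c$, the chain in the previous proof passes through level $\ell^*$, and all its jobs start after point $N/6\ge4b$. We skip every job that belongs to no such chain.

*Improving the early gradients.* Run a second pilot from $0$ on the work points in $(b,2b]$, obtaining $a'$. During $(2b,4b]$, query the first $b$ points again, and reset $a_i=a'$ and $v_i=\nabla f_i(a')$ for $i\le b$. This takes at most four extra queries per work point, during a period when no job is running.

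Now $\mathbb E\|a_i-w^\circ\|^2\le C/\max(i,b)$, so $\Lambda_n\le C\log(N/b)$. The vector $a'$ is independent of the first $b$ points. Hence (7) and (9) still hold, as one sees by splitting their sums at $b$.

*The upper levels.* Let $(p^*,z^*,g^*)$ be the level-$\ell^*$ anchor in the chain. At most $\log_2(N/b)$ jobs lead to it. The previous proof and (9) give
$$\mathbb E\|z^*-w^*_{p^*}\|^2\le\frac{C}{N^2}\log\frac Nb\,\Big(1+\frac{\log N}q\Big).\tag{10}$$

*The lower levels.* The descendants of this anchor, including step 3, treat it as $(p^*,z^*,0)$. Whenever (1) calls for a loss of index at most $p^*$, they use a uniform loss from the block $U=(p^*,p^*+b]$ instead. They therefore need only the latest $5b\le B$ points.

Let $\mathcal R_U$ be the empirical risk on $U$. The modified samples are unbiased for the functions
$$\phi_i(w)=\mathcal R_U(w)-\nabla\mathcal R_U(z^*)^\top w\quad(i\le p^*),\qquad\phi_i=f_i\quad(i>p^*).$$
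Redefine $F_n$ and the potential using these functions. The anchor $(p^*,z^*,0)$ then has potential zero. For $i\le p^*$,
$$\mathbb E\|\nabla\phi_i(w^\circ)\|^2\le\kappa^2\,\mathbb E\|z^*-w^\circ\|^2\le C/N .$$
So (7) holds for the intervals $[1,p]$ and $(p,\tau]$ with $p\ge p^*$, which are the ones used in Lemma 10(a). Its constant affects only the additive term in that lemma, so the same $k_0$ works. As before, the output satisfies
$$\mathbb E\|\nabla F_n(w)\|^2\le C\log^2N/(qN^2).\tag{11}$$

*Comparison with the ERM.* Let $u_i=\xi_i(w_n^*)-\xi_i(w_{p^*}^*)$. The optimality conditions for $w_n^*$ and $w_{p^*}^*$ give
$$\nabla F_n(w_n^*)=\frac{p^*}n\Big[\nabla\mathcal R_U(w_{p^*}^*)-\nabla\mathcal R_U(z^*)+\frac1b\sum_{i\in U}u_i-\frac1{p^*}\sum_{i\le p^*}u_i\Big].$$
The first difference is controlled by (10). Since $n-p^*<4b$,
$$\mathbb E\|w_n^*-w_{p^*}^*\|^2\le\mathbb E\Big\|\frac1n\sum_{p^*<i\le n}\nabla f_i(w_{p^*}^*)\Big\|^2\le\frac{C(b+b^2/N)}{N^2}\le\frac{Cb}{N^2}.$$
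By Lemma 11, both averages of the $u_i$ have second moment at most $C/N^2$. Combining these bounds with (11) and with $\|w-w_n^*\|\le\|\nabla F_n(w)\|+\|\nabla F_n(w_n^*)\|$ proves the lemma. ∎

### A.3 In Presence of Abrupt Drifts

**Proof of Lemma 5.** Let $w^\circ$ be the post-drift minimizer. Given $t_e$, Relay sees at least $n/2$ i.i.d. points. By Lemma 3, the mean gradient over these points at its output $w$ has second moment at most $C\varepsilon_n$. Also, $\mathbb E\|w-w^\circ\|^2\le C/n$.

Let $U$ be the set of at most $ml$ points that arrived between the drift and the restart. Optional stopping gives $\mathbb E\|\sum_{i\in U}\nabla f_i(w^\circ)\|^2\le Cml$. By smoothness,
$$\mathbb E\Big\|\sum_{i\in U}\nabla f_i(w)\Big\|^2\le Cml+C(ml)^2/n\le Cml .$$
The mean gradient over $\mathcal S_{t_d,t}$ thus has second moment at most $C(\varepsilon_n+ml/n^2)$. ∎

**Proof of Lemma 6.** We use Le Cam's two-point method. Let $f_x(w)=(w-x)^2/2$ with $x\in\{-1,1\}$, and let $k=ml$. The mean of $x$ is $0$ before the drift and $\delta=1/(16\sqrt k)$ after it.

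Let $\mathbb P_1$ and $\mathbb P_2$ be the laws of the data for the earlier and the later drift. They differ only on $k$ points. By Pinsker's inequality, their total variation distance is at most $\sqrt{k\delta^2/2}\le1/16$.

Let $\bar x_1$ and $\bar x_2$ be the means of the two candidate post-drift segments, and let $\bar y$ be the mean of the $k$ disputed points. Then $\bar x_1-\bar x_2=(k/n)(\bar y-\bar x_2)$. For any output, the two sub-optimalities sum to at least $(\bar x_1-\bar x_2)^2/4$.

Under $\mathbb P_2$, the variable $\bar y$ is symmetric and independent of $\bar x_2$. The Paley–Zygmund inequality gives $\mathbb P_2[|\bar y|\ge1/(2\sqrt k)]\ge3/16$. So the event $|\bar y-\bar x_2|\ge1/(2\sqrt k)$ has $\mathbb P_2$-probability at least $3/32$. Its mass under $\min(\mathbb P_1,\mathbb P_2)$ is then at least $1/32$.

On this event the two sub-optimalities sum to at least $k/(16n^2)$. The two expected sub-optimalities therefore sum to at least $k/(512n^2)$, and one of them is at least $k/(1024n^2)$. ∎
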